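# Limits of Low-Power Switching in Fractional-Order VTEAM Memristors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order VTEAM memristor is programmed with the least Joule heat by one uninterrupted pulse. We show that this rule loses an unbounded factor when the time derivative is replaced by a Caputo derivative of any order $0<q<1$. We assume linear windows, positive memductance, bounded voltages, and a target at least halfway from the initial state to the boundary state. Let $L$ be the shortest programming time, $K$ the largest switching rate, and $(1+\delta)L$ the available time, with $0<\delta\le1$. Up to factors depending only on $q$ and on the conductance and voltage levels, the least heat achievable with $N$ pulses is
$$L\,\min\big\{1,\ (\delta N^q)^{-1/(1-q)}+(\delta KL^q)^{-1}\big\}.$$
The lower bound covers arbitrary pulse shapes and both polarities, and square pulses match it. In the limit $\delta\to0$, $\delta KL^q\to\infty$, with no limit on $N$, we also find the exact leading constant and an explicit duty cycle that attains it.

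**Index Terms:** Memristors, Fractional-Order Dynamics, Joule Losses, Optimal Control, Pulse Trains

## I. Introduction

The heat released while writing a resistive memory cell depends on the shape of the stimulus, which makes programming an optimal control problem. Slipko and Pershin treated ideal and threshold devices in this way [1]. Slipko, Ascoli, Corinto and Pershin then gave a general method for first-order devices [2], and later optimized programming through dynamical attractors [3].

The method of [2] uses the state in place of time as the integration variable. For the voltage threshold adaptive memristor (VTEAM) model [4], the optimal stimulus is a single excursion above the threshold. Idle intervals are deliberately excluded, since they change neither the final state nor the heat [2, Remark 1]. The paper closes by asking for the optimal strategies of fractional-order models.

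The closest work on that question is by Astin and Pershin [5]. For a current-controlled fractional model without a window, they optimized one square pulse analytically and two adjacent pulses numerically. They listed arbitrary numbers of pulses, thresholds and voltage control as open directions. The response of a fractional relaxation to prescribed additive impulses is computed in [6]. We know of no earlier lower bound on the programming heat of a fractional memristor that holds for all waveforms.

We prove such a bound for the fractional version of the model in [2], with the same linear windows and a finite voltage range. A construction matches it up to constant factors for every deadline and every number of pulses (Theorem 1). Idle intervals turn out to be essential. If the state must come within a fraction $\varepsilon\le1/2$ of its initial distance from the boundary, and twice the shortest time is available, every single pulse wastes a factor at least of order $1/\varepsilon$. In an asymptotic regime of tight deadlines we solve the problem to leading order (Theorem 2).

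The mechanism resembles the "crushed ice" effect studied by Kac [7] and by Rauch and Taylor [8], in which many small absorbers do the work of a large one. The sharp constant rests on a convexity identity for fractional derivatives, familiar from the work of Zacher [9].

Sec. II describes the model and a probabilistic representation of its solutions. Sec. III proves the results, Sec. IV interprets them, and Sec. V concludes. The Appendix solves a limiting case of the model of [5] exactly.

## II. Methods

### A. The Fractional VTEAM Model

Fix $0<q<1$. For $t>0$ define
$$k_q(t)=\frac{t^{q-1}}{\Gamma(q)},\qquad \omega(t)=\frac{t^{-q}}{\Gamma(1-q)},\qquad \nu=-\omega',\qquad \Omega(t)=\int_0^t\omega=\frac{t^{1-q}}{\Gamma(2-q)}.$$
The fractional integral is the convolution $J^qf=k_q*f$, and $\omega*k_q=1$.

We orient the state $x\in[0,1]$ and the voltage so that a positive voltage drives the desired transition, SET or RESET, toward $x=1$. The Caputo state equation with initial state $x_i\in[0,1)$ is
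$$x=x_i+J^q\big[a(V)(1-x)-b(V)x\big],\tag{1}$$
$$a(V)=a_0(V/v-1)_+^{\alpha},\qquad b(V)=b_0(-V/v'-1)_+^{\alpha'},$$
where all six parameters are positive. The memductance is $G(x)=G_0+(G_1-G_0)x$ with $G_0,G_1>0$. Its extreme values are denoted $G_{\min}$ and $G_{\max}$. Setting $q=1$ gives the model of [2].

A *protocol* is a measurable voltage $V:[0,T]\to[V_2',V_2]$, where $V_2'\le0$ and $V_2>v$, followed by $V=0$. Its heat is
$$Q=\int_0^TG(x)V^2\,dt.$$
A fractional device relaxes when the stimulus ends, so we allow the state to be read after a delay $H\ge0$. The protocol *succeeds* if
$$1-x(T+H)\le\varepsilon(1-x_i),\tag{2}$$
where $0<\varepsilon\le1/2$ throughout.

A protocol has *at most $N$ pulses* if the set $A=\{t:V(t)>v\}$ is a union of at most $N$ intervals. The waveform is otherwise free, and negative pulses are not counted. Let $Q_N$ be the infimum of $Q$ over successful protocols of this kind, and $Q_\infty$ the infimum over all successful protocols.

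Put $K=a(V_2)$. In the proofs, time is measured in units of $K^{-1/q}$, so that $K=1$. The letters $c,C$ denote positive constants depending only on $q$, and $\asymp$ means equality up to such constants.

### B. Representation by a Killed Walker

Let $S_r$, $r\ge0$, be the $q$-stable subordinator [10, Ch. III]. This increasing process moves only by jumps, which occur with intensity $\nu(z)\,dz$. The expected amount of its clock $r$ spent in $ds$ is $k_q(s)\,ds$. For a stopping time $\sigma$ and $d>0$, the compensation formula gives
$$\mathbb E\sum_{r\le\sigma}\min(\Delta S_r,d)=\Omega(d)\,\mathbb E\sigma,\qquad\text{hence}\qquad \mathbb P(S_\sigma\ge d)\le Cd^{-q}\,\mathbb E\sigma.\tag{3}$$

Let $\kappa\ge0$ and $g$ be bounded and vanish outside $[0,T]$. A *walker* started at $t$ moves into the past along $t-S_r$ and is killed at rate $\kappa(t-S_r)$. Write $y_\kappa(t)$ for the probability that it survives forever. The unique solution of $z=z_0+J^q(g-\kappa z)$ is
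$$z(t)=z_0\,y_\kappa(t)+\mathbb E\int_0^\infty g(t-S_r)\,e^{-\int_0^r\kappa(t-S_{r'})dr'}\,dr.\tag{4}$$
This is the Feynman–Kac formula: expanding the exponentials and using the Markov property yields the Neumann series of the equation. In particular, $y_\kappa=1-J^q(\kappa y_\kappa)$.

Applying (4) to $x$ and to $1-x$, with killing rate $a+b$, gives $0\le x<1$. For a given protocol set
$$\kappa=a(V)\in[0,1],\qquad y=\frac{1-x}{1-x_i},\qquad f=\kappa y-\frac{b(V)x}{1-x_i}.$$
Then
$$y=1-J^qf,\qquad \int_0^tf=\big(\omega*(1-y)\big)(t),\qquad f\le\kappa y,\qquad y\ge y_\kappa,\tag{5}$$
the last inequality by (4). Both inequalities are equalities when $V\ge0$.

## III. Analysis and Results

### A. Shortest Programming Time

Start a walker at $T+H$ and kill it at unit rate on $(-\infty,T]$. It dies at $T-(\xi+\zeta)$. Here $\xi$ is the overshoot of $S$ above $H$, and $\zeta$ is an independent copy of $S$ evaluated at a unit exponential time.

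We use two classical facts [10], [11]. First, $\xi$ has density
$$\rho_\xi(s)=\frac{\sin\pi q}{\pi}\,\frac{H^q}{s^q(s+H)}.$$
(If $H=0$, then $\xi=0$ and we put $\rho_\xi=0$.) Second, $\mathbb P(\zeta>s)$ is the Mittag-Leffler function $E_q(-s^q)$. The density $\rho_\zeta$ is positive and decreasing, with $\rho_\zeta(s)\sim\nu(s)$ as $s\to\infty$.

Let $\rho$ be the density of $\xi+\zeta$. Apply (4) to $y$, with killing rate $1_{[0,T]}$ and source $g=(y-f)1_{[0,T]}$. This gives
$$y(T+H)=\int_T^\infty\rho+\int_0^T\rho(T-t)\,(y-f)(t)\,dt.$$
The last integrand is nonnegative and vanishes for $V\equiv V_2$. The shortest programming time $L$ is therefore determined by $\int_L^\infty\rho=\varepsilon$. A protocol succeeds exactly when
$$\int_0^T\rho(T-t)\,(y-f)(t)\,dt\le\int_L^T\rho.\tag{6}$$
We will often use $y-f\ge(1-\kappa)y$, which follows from (5).

**Lemma 1.** *Let $\Lambda=1+H^q$.*

*(a) $\rho(s)\le C\Lambda s^{-1-q}$ for all $s>0$.*

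*(b) $\rho(s)\ge c\Lambda L^{-1-q}$ for $L/2\le s\le2L$.*

*(c) If $L\to\infty$ and $H/L\to h$, then $\rho(zL)/\rho(L)\to(1+h)z^{-q}/(z+h)$, locally uniformly in $z>0$.*

*Proof.* Split the convolution as
$$\rho(s)=\mathbb E[\rho_\xi(s-\zeta);\ \zeta<s/2]+\mathbb E[\rho_\zeta(s-\xi);\ \xi\le s/2].\tag{7}$$
This is at most $\rho_\xi(s/2)+\rho_\zeta(s/2)$, which proves (a).

Since $\varepsilon\le1/2$, both $\mathbb P(\zeta\le L)$ and $\mathbb P(\xi\le L)$ are at least $1/2$. Hence $L\ge c$ and $H\le CL$. For $s\ge L/2$, both events in (7) then have probability at least $c$. So $\rho(s)\ge c(\rho_\xi(s)+\rho_\zeta(s))$, which proves (b).

For (c), put $s=zL$. By dominated convergence the first term of (7) is $(1+o(1))\rho_\xi(s)$. If $h>0$, then $H\to\infty$ and the second term is $O(s^{-1-q})=o(\rho_\xi(s))$. If $h=0$, the second term is $(1+o(1))\nu(s)$, and both terms are asymptotically proportional to $s^{-1-q}$. ∎

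Integrating (a) and (b) gives, in the original units,
$$KL^q\asymp\frac{1+KH^q}{\varepsilon}.\tag{8}$$

**Theorem 1.** *Consider the model (1) and the task (2), with $0<q<1$, $\varepsilon\le1/2$, $H\ge0$ and $T>L$. Let $1\le N\le\infty$, $\delta=\min\{1,T/L-1\}$, and*
$$D=\min\big\{1,\ (\delta N^q)^{-1/(1-q)}+(\delta KL^q)^{-1}\big\}.$$
*Then*
$$c\,G_{\min}v^2\,LD\ \le\ Q_N\ \le\ C\,G_{\max}V_2^2\,LD.$$
*The upper bound is achieved by a finite train of square pulses of height $V_2$.*

The next two subsections prove the theorem.

### B. Lower Bound for Arbitrary Waveforms

Take a successful protocol with at most $N$ pulses, and let $m=|A|$. Since $Q\ge G_{\min}v^2m$, it suffices to show that $m\ge cLD$. Put
$$W=\min\{m,\ N^q\Omega(m)\}.$$
For finite $N$, concavity shows that the pulse widths $\ell_j$ satisfy $\sum_j\Omega(\ell_j)\le N^q\Omega(m)$. We claim that
$$m\ge cL\qquad\text{or}\qquad W\ge cL^{1-q}/\delta.\tag{9}$$
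The second alternative gives both $m\ge cL(\delta L^q)^{-1}$ and $m\ge cL(\delta N^q)^{-1/(1-q)}$. Thus (9) implies the lower bound. Let $\delta_0\in(0,1)$ be a small constant depending on $q$.

**Case 1: $\delta\le\delta_0$.** We may assume $m\le T/16$. By (5), (6) and Lemma 1,
$$\int_{[0,T/2]\setminus A}y_\kappa\,dt\le C\delta L.\tag{10}$$

Delete from $S$ all jumps longer than $T$. Let $p(t)$ be the probability that this truncated walker, started at $t$, dies before clock time $\theta$. Fubini's theorem gives $\int_{\mathbb R}p\le\theta\int\kappa\le\theta m$.

There is a second estimate. For a fixed path, the starting points from which the walker meets a given interval of length $\ell$ by clock time $\theta$ form a set of measure at most $\ell+\sum_{r\le\theta}\min(\Delta S_r,\ell)$. Summing over the pulses and using (3) gives $\int p\le m+\theta N^q\Omega(m)$. The two estimates together give $\int p\le m+\theta W$.

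Choose $\theta=T/(8W)$. Then
$$\int_{[0,T/2]\setminus A}(1-p)\,dt\ge T/2-2m-T/8\ge T/4.$$
The deleted jumps arrive independently at rate $\omega(T)$. Each one carries the walker to negative times, where it cannot be killed. Therefore $y_\kappa\ge(1-e^{-\theta\omega(T)})(1-p)$, and (10) yields $1-e^{-\theta\omega(T)}\le C\delta$. For small enough $\delta_0$ this forces $\theta\omega(T)\le C\delta$, which is the second alternative in (9).

**Case 2: $\delta>\delta_0$.** Here $T$ may be arbitrarily large. At negative times $\kappa=0$ and $y_\kappa=1$, so (6) implies
$$\int_0^\infty\rho(s)\,[(1-\kappa)y_\kappa](T-s)\,ds\le\int_L^\infty\rho.$$
Discard the range $s<L/2$ and use $(1-\kappa)y_\kappa\ge1-\kappa-J^q(\kappa y_\kappa)$. We obtain
$$\int_{L/2}^L\rho\le\int_{L/2}^T\rho(s)\,[\kappa+J^q(\kappa y_\kappa)](T-s)\,ds.$$
For every $s'>L/2$, splitting the range at $s'-s=L$ shows that
$$\int_{L/2}^{s'}s^{-1-q}k_q(s'-s)\,ds\le C/L.$$
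Lemma 1 therefore gives
$$cL^{-q}\le L^{-1-q}m+L^{-1}\int_0^T\kappa y_\kappa\,dt.\tag{11}$$

The last integral is at most $m$. Moreover, for each pulse $I=[t_1,t_2]$ we have $J^q(\kappa y_\kappa1_I)\le1$. Multiply this by $\omega(t_2-t)$ and integrate over $I$. Since $\omega*k_q=1$, the result is
$$\int_I\kappa y_\kappa\,dt\le\Omega(|I|).\tag{12}$$
The integral in (11) is thus at most $W$, and (9) follows. ∎

### C. A Matching Pulse Train

Put $\gamma=(1+q)/2$, so that $q<\gamma<1$. Divide the programming phase into blocks
$$B_j=\{t:\ 2^{-j-1}T<T-t\le2^{-j}T\},\qquad j\ge0.$$
The *sojourn time* of a block is the expected clock time until the walker dies or leaves the block, maximized over starting points in it.

**Lemma 2.** *Let $\theta\le T^q$. If $B_j$ has sojourn time at most $\theta2^{-\gamma j}$ for $0\le j\le n$, then*
$$y_\kappa(t)\le C\theta\,t^{-q}(1-t/T)^\gamma\qquad\text{on }B_0\cup\dots\cup B_n.$$

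*Proof.* A walker started at $t\in B_0$ survives only if it leaves $B_0$ alive. This requires a displacement of at least $t$, so (3) gives the bound on $B_0$.

Set $Y_0=1$ and $Y_j=\sup_{B_j}y_\kappa$ for $j\ge1$. Start in $B_j$, where $1\le j\le n$, and stop when the walker dies or leaves $B_j\cup B_{j-1}$. The mean stopping time is at most $3\theta2^{-\gamma j}$. A surviving walker lands either in some $B_i$ with $i\le j-2$, or at a negative time, which we count as $i=0$. Its displacement is then at least $2^{-i-2}T$. By (3) and the strong Markov property,
$$Y_j\le C\theta T^{-q}2^{-\gamma j}\,\Sigma_{j-1},\qquad\text{where}\quad \Sigma_j=\sum_{i\le j}2^{qi}Y_i.$$
Hence $\Sigma_j\le(1+C2^{-(\gamma-q)j})\Sigma_{j-1}$. The product of these factors converges, so $\Sigma_j\le C$. ∎

**Lemma 3.** *Let $\ell\ge1$, $g\ge\ell^q$ and $P=g\ell^{1-q}$. Cut a block into consecutive cells of length $P$ and a shorter remainder. Set $\kappa=1$ on one interval of length $\ell$ in each cell, and $\kappa=0$ elsewhere in the block. Then the sojourn time is at most $Cg$.*

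*Proof.* Put $R=3g^{1/q}\ge3P$. Divide the walk into legs, each ending when its own displacement exceeds $R$. A leg has mean duration $\int_0^Rk_q\le Cg$. It suffices to show that each leg ends the sojourn with probability at least $c$.

Consider a leg starting at $t$. If $[t-R,t]$ is not contained in the block, the leg leaves the block. Otherwise put $\kappa'=\kappa1_{[t-R,t]}$. The interval contains at least $R/(3P)$ whole cells and meets at most $R/P+2$ cells. Therefore
$$J^q\kappa'(t)\ge k_q(R)\frac{\ell R}{3P}\ge c\ell^q,\qquad \sup J^q\kappa'\le C\ell^q+\ell\sum_{1\le i\le R/P}k_q(iP)\le C_1\ell^q,$$
where we take $C_1\ge1$. Let $\beta=1/(2C_1\ell^q)\le1$. Then $y_{\beta\kappa'}\ge1-\beta J^q\kappa'\ge1/2$ everywhere, so
$$y_{\kappa'}(t)\le y_{\beta\kappa'}(t)\le1-\tfrac12\beta J^q\kappa'(t)\le1-c.$$
The walker thus dies during the leg with probability at least $c$. ∎

We can now build the train. By idling at the start, we may assume $T=(1+\delta)L\le2L$. Let $\theta=c_0\delta L^q$ with $c_0$ small, and choose a width $\ell\ge1$ with $\ell^q\le\theta$. Let $n$ be the last index for which $g_n=\theta2^{-\gamma n}$ is at least $\ell^q$.

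For $j\le n$, fill $B_j$ with pulses of height $V_2$ as in Lemma 3, using $g=g_j$. After $B_n$, hold $V=V_2$ until time $T$. This final pulse has length
$$2^{-n-1}T\le T(\ell^q/\theta)^{1/\gamma}\le T\ell^q/\theta.$$

The integrand in (6) vanishes during the final pulse. By Lemmas 1–3 and $\gamma>q$, the left side of (6) is at most
$$C\Lambda\theta\int_0^T(T-t)^{-1-q}\,t^{-q}(1-t/T)^\gamma\,dt\le C\Lambda\theta L^{-2q}.$$
The right side is at least $c\Lambda\delta L^{-q}$. The train therefore succeeds when $c_0$ is small enough.

Since $\gamma<1$, the number of pulses is at most
$$1+\sum_{j\le n}\frac{|B_j|}{g_j\ell^{1-q}}\le1+\frac{C_2T}{\theta\ell^{1-q}},$$
and their total length is at most $CT\ell^q/\theta$. For $N\ge2$, take
$$\ell=\max\big\{1,\ (2C_2T/(\theta N))^{1/(1-q)}\big\}.$$
There are then at most $N$ pulses, and
$$\ell^q/\theta\le C\big[(\delta L^q)^{-1}+(\delta N^q)^{-1/(1-q)}\big].$$
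This proves the upper bound unless $N=1$, $\ell^q>\theta$, or $D=1$. In each of these cases $D\ge c$, and a single pulse of height $V_2$ on $[T-L,T]$ suffices. Theorem 1 is proved. ∎

### D. Optimal Solution for Tight Deadlines

Let $\hat V$ minimize $V^2/a(V)$ on $(v,V_2]$, and let $E_*$ be the minimum. As found in [2],
$$\hat V=\min\{2v/(2-\alpha),V_2\}\ \text{ if }\alpha<2,\qquad \hat V=V_2\ \text{ if }\alpha\ge2.$$
For $h\ge0$ and $0<u<1$, define
$$\phi(u)=\left[\frac{1+h}{u^q(1-u)^q(1+h-u)}\right]^{1/2},\qquad Z=\int_0^1\phi,\qquad M=\frac{Z^2L^{1-q}}{\Gamma(1-q)\,\delta}.$$

**Theorem 2.** *In the setting of Theorem 1, fix the device, the voltage range and $x_i$. Consider a sequence of tasks with $\delta\to0$, $\delta KL^q\to\infty$ and $H/L\to h$. Then*
$$Q_\infty=(1+o(1))\,G_1E_*M.$$
*This value is attained by finite trains of square pulses of height $\hat V$ with duty cycle*
$$\frac{M}{Z\,T\,a(\hat V)}\,\phi(t/T),\tag{13}$$
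*up to corrections that carry a vanishing fraction of the heat.*

The following inequality takes the place of the change of variables in [2]. It is an integrated form of the convexity identity in [9], and we include the proof.

**Lemma 4.** *Let $\Psi(z)=z-1-\ln z$. If $f$ is bounded and $y=1-J^qf$ is positive on $[0,T]$, then*
$$\int_0^T\frac fy\,dt\ge\int_0^T\omega\,\Psi(1/y)\,dt-(\omega*\ln y)(T).$$

*Proof.* First let $f$ be smooth with compact support in $(0,T)$, so that $f=-\omega*y'$. Fix $t$ and put $\beta(s)=\Psi(y(s)/y(t))\ge0$. This function vanishes quadratically at $s=t$. Integration by parts gives
$$-\frac{f(t)}{y(t)}-\big(\omega*(\ln y)'\big)(t)=\int_0^t\omega(t-s)\beta'(s)\,ds=-\omega(t)\beta(0)-\int_0^t\nu(t-s)\beta(s)\,ds.$$
Drop the last integral, note that $\beta(0)=\Psi(1/y(t))$, and integrate over $t$.

A general $f$ is a bounded almost-everywhere limit of such functions. The corresponding $y$ converge uniformly, so the inequality passes to the limit. ∎

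*Proof of Theorem 2.* The hypotheses give $L\to\infty$, $T^{1-q}=o(M)$ and $M=o(T)$. Since $G(x)=G_1+(G_0-G_1)(1-x_i)y$, (5) shows that every protocol satisfies
$$\int_0^TG(x)\frac fy\,dt=G_1\int_0^T\frac fy\,dt+O(T^{1-q}).\tag{14}$$
Write $u=t/T$. Lemma 1(c) gives
$$\frac{\rho(T-t)}{\rho(L)}\to u^q\phi(u)^2\ \text{ locally uniformly on }(0,1),\qquad \int_L^T\rho\sim\delta L\rho(L).\tag{15}$$

**Lower bound.** We may restrict attention to successful protocols with $Q=O(M)$, for which $|A|=o(T)$. Fix $\eta\in(0,1/2)$ and let $I=[\eta T,(1-\eta)T]\setminus A$. On $I$ we have $y-f\ge y$. The Cauchy–Schwarz inequality, (6) and (15) give
$$\int_I\frac\omega y\,dt\ \ge\ \frac{\big(\int_I\sqrt{\omega(t)\rho(T-t)}\,dt\big)^2}{\int_L^T\rho}\ =\ (1+o(1))\,\frac{M}{Z^2}\Big(\int_\eta^{1-\eta}\phi\Big)^2.$$
Now $\Psi(z)\ge\max\{0,(1-\eta)z+\ln\eta\}$ and $y\le1/(1-x_i)$. Lemma 4 therefore yields
$$\int_0^T\frac fy\,dt\ge(1-\eta)\int_I\frac\omega y\,dt-O_\eta(T^{1-q}).$$
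Finally, $V^2\ge E_*\kappa\ge E_*f/y$. Applying (14) and letting $\eta\to0$ gives $Q\ge(1-o(1))G_1E_*M$.

**Upper bound.** Fix $\eta>0$, and put
$$\psi(u)=\phi(u)+\eta(1-u)^{-\gamma},\qquad \lambda=\frac{M}{ZT}\to0.$$
Set $\kappa=\lambda\psi(t/T)$ where this is at most $a(\hat V)$, and $\kappa=1$ elsewhere in $[0,T]$. Since $\psi$ is convex and integrable, the latter set consists of two end intervals of total length $o(\lambda T)=o(M)$.

Let $\theta=1/(\eta\lambda)=O_\eta(\delta T^q)$, and let $n$ be the last index with $2^{\gamma n}\le\theta$. On $B_j$ we have $\kappa\ge2^{\gamma j}/\theta$ if $j\le n$, and $\kappa=1$ if $j>n$. A sojourn time is at most the reciprocal of the least killing rate in the block. By Lemma 2, the rescaled solution satisfies
$$Y(u):=\lambda T^q\Gamma(1-q)\,y_\kappa(uT)\le C_\eta u^{-q}(1-u)^\gamma\tag{16}$$
for $uT\in B_0\cup\dots\cup B_n$. Note that $n\to\infty$.

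For fixed $u<1$, (16) gives $(\omega*y_\kappa)(uT)=o(T^{1-q})$. Hence (5) yields $\int_0^{uT}\kappa y_\kappa\sim\Omega(uT)$. Thus $\psi Y\to u^{-q}$ weakly on compact subintervals of $(0,1)$.

Wherever $\kappa<1$, Lemma 1 and (16) bound $Y\rho(T-t)/\rho(L)$ by the integrable function $C_\eta u^{-q}(1-u)^{\gamma-1-q}$. Using (15), we conclude that
$$\frac{\int_0^T\rho(T-t)(1-\kappa)y_\kappa\,dt}{\int_L^T\rho}\ \longrightarrow\ \frac1Z\int_0^1\frac{\phi^2}{\psi}\,du<1.$$
So (6) eventually holds with strict inequality.

To realize $\kappa$, apply $V_2$ on the two end intervals. Between them, apply square pulses of height $\hat V$ with duty cycle $\kappa/a(\hat V)$. As the pulse period tends to zero, $a(V)\to\kappa$ weak-$*$. Compactness of $J^q$ and uniqueness of solutions give $y\to y_\kappa$ uniformly on $[0,T+H]$. A sufficiently fine finite train therefore succeeds.

For this train $f/y=a(V)$, so (14) bounds its heat by
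$$G_1E_*\lambda T\int_0^1\psi+o(M)=(1+O(\eta)+o(1))\,G_1E_*M.$$
Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## IV. Discussion

Inequality (12) explains why idle intervals matter. A pulse of width $\ell$ contributes at most a multiple of $\ell^{1-q}$ to the integral of the state evolution function. Because of the threshold, however, its heat grows at least linearly in $\ell$. Long pulses are therefore inefficient.

Assume $\delta KL^q\ge1$, and put $N^*=(K^{1/q}L)^{1-q}/\delta$. Theorem 1 distinguishes three regimes.

1. For $N\le\delta^{-1/q}$, no waveform improves on one square pulse by more than a constant factor.
2. For $\delta^{-1/q}\le N\le N^*$, the least heat falls as $N^{-q/(1-q)}$. At $q=1/2$ it is inversely proportional to the number of pulses.
3. For $N\ge N^*$, it stays of order $L^{1-q}/(K\delta)$. Further pulses, shaping and reverse polarity can change only the constant.

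For $T\ge2L$, (8) shows that $Q_1/Q_\infty$ is of order $(1+KH^q)/\varepsilon$. The gain is unbounded both for deep transitions and for long read delays. Extending the deadline beyond $2L$ does not change its order. Nor does a fixed energy overhead per pulse, since $N^*$ is proportional to the heat in the third regime.

Theorem 2 shows what survives from the first-order theory. The amplitude $\hat V$ of [2] remains optimal to leading order, but it is delivered with the U-shaped duty cycle (13). For $h=0$ this duty cycle is proportional to
$$t^{-q/2}(T-t)^{-(1+q)/2},$$
and $Z$ is the beta function $\mathrm B(1-\tfrac q2,\tfrac{1-q}2)$. At $q=1/2$ the least heat is then asymptotic to $2\pi^{3/2}G_1E_*\sqrt L/\delta$.

*Remark 1.* We have not tracked the dependence of the constants in Theorem 1 on $q$. The theorem therefore makes no claim of a large gain for a fixed task as $q\to1$.

## V. Conclusions

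The single-pulse rule for VTEAM devices fails by an unbounded factor at every fractional order $0<q<1$. With linear windows and bounded voltages, we have determined the least programming heat up to constant factors as a function of the deadline, the read delay, the target $\varepsilon\le1/2$ and the number of pulses. In the tight-deadline regime of Theorem 2 we have also found the leading constant and an explicit protocol attaining it. Sharp constants for fixed $\delta$ or limited $N$ remain open, as does an experimental test.

## Appendix

### A. The Current-Controlled Model

The model of [5] has no window or threshold. Its state obeys $x=J^q[a_0\,\mathrm{sign}(I)|I|^p]$ with $x\ge0$, and its memristance is $R_0+R_1x$. For $p>2$, the best stimulus found in [5] is one pulse of the largest allowed current.

We solve the limiting case $R_0=0$, $x(0)=0$ over all currents. The resulting quadratic functional also occurs in optimal trade execution with power-law price impact [12], under a different constraint.

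### B. Optimal Solution

**Theorem 3.** *Let $0<q<1$, $p\ge2$, $R_0=0$, $R_1>0$ and $|I|\le I_2$, and require $x(T)=x_f>0$. The infimum of the heat over all durations $T$ and all currents, divided by the heat of the best square pulse, is*
$$2\left[\frac{\Gamma(1+q/2)\,\Gamma(2-q)}{\Gamma(1-q/2)}\right]^{1/q}<1.$$

The ratio is about $0.859$ at $q=1/2$, and it tends to $2/e$ as $q\to0$.

*Proof.* Put $u=\mathrm{sign}(I)|I/I_2|^p$, and choose the time unit so that $x=J^qu$. Since $p\ge2$ and $x\ge0$, the heat is at least $R_1I_2^2U$, where $U=\int xu\,dt$. Equality holds when $I$ takes only the values $0$ and $I_2$.

Regard $u$ as a function of $s=T-t\ge0$, extended by zero. Let $\mu=q/2$ and $w=J^\mu u$. By scaling,
$$k_q(|s-s'|)=c_*\int_{\max(s,s')}^\infty k_\mu(r-s)\,k_\mu(r-s')\,dr$$
for some $c_*>0$. Therefore
$$U=\frac{c_*}2\int_0^\infty w^2,\qquad x_f=c_*\int_0^\infty w\,k_\mu,\qquad w(s)\le\frac{s^\mu}{\Gamma(1+\mu)}.$$
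Under the last constraint, the unique pointwise minimizer of $w^2/2-wk_\mu/\mu$ is
$$w_*(s)=\frac{\min\{s^\mu,s^{\mu-1}\}}{\Gamma(1+\mu)}.$$
The ratio we seek is invariant under time scaling, so we may take $x_f=c_*\int w_*k_\mu$. Direct integration then gives
$$U\ge\frac{c_*}2\int_0^\infty w_*^2=\frac{2x_f}{1+q}.$$

To see that this bound is sharp, let $X$ have the $\mathrm{Beta}(1+\mu,1-\mu)$ law, and set $u_*(s)=\mathbb P(X<1/s)\in[0,1]$. For $0<z<1$,
$$\int_0^\infty s^{z-1-\mu}J^\mu u_*\,ds=\frac{\Gamma(1-z)}{\Gamma(1+\mu-z)}\,\frac{\mathbb EX^{-z}}z=\frac1{z(1-z)\Gamma(1+\mu)}.$$
This is the Mellin transform of $s^{-\mu}w_*$, so $J^\mu u_*=w_*$. Truncate $u_*$ at a large $s$, realize it as the duty cycle of a fine train of pulses of height $I_2$, and rescale time slightly to restore $x_f$. The resulting values of $U$ approach the bound.

Finally, $x_f=\int k_qu_*=\mathbb EX^{-q}/\Gamma(1+q)$. A square pulse of height $I$ and width $T_0$ that ends in the state $x_e\ge x_f$ dissipates $R_1I^2T_0x_e/(1+q)$, with $T_0\propto(x_e/I^p)^{1/q}$. This is least for $I=I_2$ and $x_e=x_f$, and then $T_0=(\mathbb EX^{-q})^{1/q}$. The ratio is $2/T_0$, which is the stated expression. It is strictly less than one because $w_*$ is the unique minimizer, $J^\mu$ is injective, and $u_*$ is not a square pulse. ∎
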